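\documentclass[12pt]{article}

\usepackage{amssymb,amsthm,amsmath}

\title{On Weak Tail Domination of Series with Heavy-Tailed Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{dfn}{Definition}
\newtheorem{rem}{Remark}

\def\Ex{{\mathbf E}}
\def\Pr{{\mathbf P}}
\def\ve{\varepsilon}
\def\one{{\mathbf 1}}
\def\F{{\mathbb F}}
\def\R{{\mathbb R}}
\def\cA{{\mathcal A}}
\def\cB{{\mathcal B}}
\def\cS{{\mathcal S}}
\def\cX{{\mathcal X}}
\def\cY{{\mathcal Y}}

\begin{document}

\maketitle

\begin{abstract}
Let $\xi$ be a symmetric random variable of variance one. Suppose that weak
tail domination between two vector-valued series in independent copies of
$\xi$ always yields a comparison of their expected norms. We prove that the
moments of $\xi$ then grow at most quasi-polynomially. Thus the comparison
fails for lognormal coefficients and for much lighter ones. The
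counterexamples are built from polynomials over finite fields. If the
dominated vector may be arbitrary, the moments have to grow regularly.
Under a mild growth assumption this last condition is also sufficient.
\end{abstract}

{\bf Introduction.}
Following Lata{\l}a \cite{La}, for random vectors $X,Y$ in a normed space $F$
we write $Y\prec_\omega X$ if
$\Pr(|x^*(Y)|\geq t)\leq\Pr(|x^*(X)|\geq t)$ for all $x^*\in F^*$ and $t>0$.
Oleszkiewicz asked whether, for two Rademacher series, this relation gives
$\Ex\|Y\|\leq L\Ex\|X\|$. After partial results (see \cite{BM}), a positive
answer was recently given in \cite{W}. By \cite{La} the same comparison holds
for Gaussian series, and for coefficients with log-concave tails satisfying
the $\Delta_2$ condition. We ask how far the law of the coefficients may be
changed.

{\bf Problem.} {\em Let $\xi_i$ be independent copies of a symmetric r.v.\
$\xi$ with $\Ex\xi^2=1$. For which $\xi$ is there $K<\infty$ such that, in
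every normed space,
\[
\sum_i y_i\xi_i\prec_\omega\sum_i x_i\xi_i
\quad\mbox{implies}\quad
\Ex\Big\|\sum_i y_i\xi_i\Big\|\leq K\Ex\Big\|\sum_i x_i\xi_i\Big\|\,?
\]
For which $\xi$ may the dominated series be replaced by any random vector?}

The variance is assumed finite because comparison principles are known to
fail for stable laws \cite{EF}. For finite variance the closest negative
results concern the tools by which one proves such a comparison. Lata{\l}a and
Tkocz \cite{LT} showed that the Sudakov minoration requires {\em regular
moments}, that is, for some $\alpha<\infty$,
\begin{equation}
\label{reg}
\|\xi\|_p\leq\alpha\frac pq\|\xi\|_q\quad\mbox{for }p\geq q\geq2.
\end{equation}
Hu and Wang \cite{HW} showed that convex hull bounds, the tool of \cite{La},
fail for Weibull variables of exponent less than one. Neither result rules
out the comparison itself.

We show that a positive answer to the first question forces
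$\|\xi\|_p\leq p^{L\log p/\log\log p}$ for large $p$ (Theorem \ref{main}).
For comparison, $\|\xi\|_p$ is of order $p$ for the exponential law and of
order $e^{p/2}$ for the lognormal law. A positive answer to the second
question forces (\ref{reg}) (Theorem \ref{general}). Together with \cite{LT}
this settles the second question for all laws such that
$\|\xi\|_{\beta p}\geq2\|\xi\|_p$ for some $\beta$ and all $p\geq 2$. For the first
question we obtain only a necessary condition. In particular we do not
decide it for Weibull laws of exponent less than one.

Below $\xi$ is always symmetric with $\Ex\xi^2=1$, the $g_j$ are i.i.d.\
${\cal N}(0,1)$, and $L$ denotes universal constants that may differ at each
occurrence. By a {\em $\xi$-series} we mean a sum $\sum_ix_i\xi_i$ in a finite
dimensional normed space, with $\sum_i\|x_i\|^2<\infty$.

\begin{dfn}
We say that $\xi$ has {\em property (O)} with constant $K$ if
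$\Ex\|Y\|\leq K\Ex\|X\|$ for all $\xi$-series $X,Y$ such that
$Y\prec_\omega X$. If this holds for all $\xi$-series $X$ and all random
vectors $Y\prec_\omega X$, we say that $\xi$ has {\em property (D)}.
\end{dfn}

We will use L\'evy's inequality and the contraction principle
(\cite{LeT}, Proposition 2.3 and Theorem 4.4). For independent symmetric
vectors $Z_i$ and numbers $|\alpha_i|\leq1$ they state that
\begin{equation}
\label{levy}
\max\Big\{\Pr\big(\max_i\|Z_i\|\geq t\big),
\Pr\Big(\Big\|\sum_i\alpha_iZ_i\Big\|\geq t\Big)\Big\}
\leq2\Pr\Big(\Big\|\sum_iZ_i\Big\|\geq t\Big).
\end{equation}

The counterexamples come from a deterministic form of weak tail domination.
A {\em family} is a finite list of vectors. Repetitions are allowed and are
always counted, also in unions.

\begin{dfn}
For families $\cX,\cY$ in $F$ we write $\cY\ll\cX$ if
\[
\#\{y\in\cY\colon|x^*(y)|\geq t\}\leq\#\{x\in\cX\colon|x^*(x)|\geq t\}
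\mbox{ for all }x^*\in F^*,\ t>0.
\]
A family in $l_\infty^k$ has {\em overlap} at most $D$ if each coordinate is
nonzero for at most $D$ of its members.
\end{dfn}

The relation $\ll$ is transitive. It is preserved by unions, by linear maps
and by deleting zero vectors.

\begin{prop}
\label{transfer}
If $\xi$ has property (O) with constant $K$ and $(y_j)\ll(x_i)$, then
\[
\Ex\Big\|\sum_jy_j\xi_j\Big\|\leq
LK\Big(\Ex\Big\|\sum_ix_i\xi_i\Big\|+\Ex\Big\|\sum_jy_jg_j\Big\|\Big).
\]
\end{prop}

\begin{proof}
By (\ref{levy}), weak tail domination holds up to a factor $2$ in the
probabilities. We remove this factor by smoothing.

For an integer $R\geq2$ let $\zeta=c\sum_{k\geq R}\xi_k/k$, with $c>0$ chosen
so that $\Ex\zeta^2=1$. Then $R/2\leq c^2\leq R$, and $\zeta$ tends in law to
${\cal N}(0,1)$ as $R\to\infty$. Choose $u_0>0$ such that
$|\Ex e^{iu\xi}|\leq e^{-u^2/4}$ for $|u|\leq u_0$. The terms with
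$k\geq\max\{R,c|u|/u_0\}$ give
\[
|\Ex e^{iu\zeta}|\leq\exp(-\min\{u^2,u_0|u|\}/8)\quad\mbox{for all }u\in\R.
\]
Let $m$ be the number of the $y_j$, and let $\zeta_j$ be independent copies of
$\zeta$. Every $b\in S^{m-1}$ has a coordinate of modulus at least
$m^{-1/2}$, so the characteristic functions of $\sum_jb_j\zeta_j$ have an
integrable majorant independent of $b$ and $R$. By Fourier inversion the
densities of these sums tend to the standard normal density, uniformly on
$\R$ and in $b$. We fix $R$ so large that they are at most $1$ everywhere
and at least $1/500$ on $[-3,3]$, and that $W=\sum_jy_j\zeta_j$ satisfies
$\Ex\|W\|\leq2\Ex\|\sum_jy_jg_j\|$.

Let $X=\sum_ix_i\xi_i$ and $Y=\sum_jy_j\xi_j$ be independent of $W$. Put
$Y'=Y+W$, and let $X'$ be $3000$ times the sum of eight independent copies of
$X+W$. Both are $\xi$-series and $\Ex\|Y\|\leq\Ex\|Y'\|$, so it suffices to
show that $Y'\prec_\omega X'$. By homogeneity we consider $x^*$ with
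$\sum_jx^*(y_j)^2=1$. Since $\Pr(|x^*(Y)|\leq2)\geq3/4$, for $0<t\leq3$ we have
\[
\Pr(|x^*(Y')|<t)\geq\frac{\min\{t,1\}}{500}\geq\frac{2t}{3000}
\geq\Pr(|x^*(X')|<t).
\]
For $t\geq3$ we have $\theta:=\Pr(|x^*(Y')|\geq t)\leq2/9$. The nonzero
numbers $|x^*(y_j)|$ can be matched with distinct terms $|x^*(x_i)|$ that are
at least as large. So (\ref{levy}) gives first
$\Pr(|x^*(X+W)|\geq t)\geq\theta/2$, and then
\[
\Pr(|x^*(X')|\geq t)\geq\tfrac12\big(1-(1-\theta/2)^8\big)
\geq\tfrac12(1-e^{-4\theta})\geq\theta.\qedhere
\]
\end{proof}

The next proposition is the main step. It dominates a very large number of
long coordinate vectors by a few long vectors and a sparse family of short
ones.

\begin{prop}
\label{code}
Let $d\geq3$ be an integer and $Q$ a prime with $d^{d+3}\leq Q\leq2d^{d+3}$.
For every $1\leq k\leq Q^{d^d}$ there are families $\cA,\cB$ of nonzero
vectors in $l_\infty^k$ such that\\
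i) $\cA$ has overlap at most $Q^{5d}$ and its members have norm at most $1$,\\
ii) $\cB$ has at most $Q^{5d}$ members, of norm at most $d$,\\
iii) $(\frac d4e_j)_{j\leq k}\ll\cA\cup\cB$.
\end{prop}

We borrow two ideas from complexity theory. A polynomial is identified by its
value at a random point, and a given point is joined to a random one by
changing one coordinate at a time, as in the sum-check protocol of Lund,
Fortnow, Karloff and Nisan \cite{LFKN}.

\begin{proof}
Put $S=d^d$. We may assume that $k=Q^S$, since smaller $k$ are obtained by a
coordinate projection. We index the coordinates by the space $V$ of
polynomials over $\F_Q$ in $d$ variables, of degree less than $d$ in each
variable. Vectors are then real functions on $V$, and we write
$T_zf(w)=f(w-z)$.

Let $\gamma_1,\ldots,\gamma_S$ enumerate $\{0,\ldots,d-1\}^d\subset\F_Q^d$, and
let
\[
V_s=\{w\in V\colon w(\gamma_1)=\ldots=w(\gamma_s)=0\},\quad0\leq s\leq S.
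\]
By interpolation $V_S=\{0\}$, and $V_s$ has index $Q$ in $V_{s-1}$. Cosets of
$V_s$ will be called {\em cells of level $s$}. They form a $Q$-ary tree with
root $V$. Define
\[
u_s(w)=\one_{V_s}(w)\,Q^{-d}\,\#\{r\in\F_Q^d\colon w(r)=0\},
\]
so that $T_zu_S=e_z$.

{\em Decomposition of $u_{s-1}-u_s$.} Fix $1\leq s\leq S$. For $r\in\F_Q^d$
let $r^l$ be the point $r$ with its first $l$ coordinates replaced by those of
$\gamma_s$. Thus $r^0=r$ and $r^d=\gamma_s$. Looking at the last zero in the
sequence $w(r^0),\ldots,w(r^d)$, we see that
$\{w\colon w(r)=0\neq w(\gamma_s)\}$ is the disjoint union of the sets
\[
E_l(r)=\{w\colon w(r)=w(r^{l-1})=0,\ w(r^l)w(r^{l+1})\cdots w(r^d)\neq0\},
\quad1\leq l\leq d.
\]
For a line $\Lambda\subset\F_Q^d$ parallel to the $l$-th axis put
\[
f_{s,\Lambda}(w)=\frac1d\one_{V_{s-1}}(w)\,\#\{r\in\Lambda\colon w\in E_l(r)\}.
\]
Summing over all $dQ^{d-1}$ axis-parallel lines we get
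\begin{equation}
\label{step}
u_{s-1}-u_s=dQ^{-d}\sum_\Lambda f_{s,\Lambda}.
\end{equation}
As $r$ runs over $\Lambda$, the points $r^l,\ldots,r^d$ stay fixed, while
$r^{l-1}$ runs over an axis-parallel line $\Lambda'$ through $r^l$. If
$w(r^l)\neq0$, then $w$ has fewer than $d$ zeros on $\Lambda'$. Hence
$0\leq f_{s,\Lambda}\leq1$. Moreover, on $V_{s-1}$ the value
$f_{s,\Lambda}(w)$ is determined by the restrictions of $w$ to $\Lambda$ and
$\Lambda'$ and by $w(r^l),\ldots,w(r^d)$, that is, by at most $3d$ linear
forms in $w$. So as $z$ runs over a cell of level $s-1$, there are at most
$Q^{3d}$ different functions $T_zf_{s,\Lambda}$.

{\em The families.} For a cell $C$ of level $s<S$ let $\cA_C$ consist of the
following functions, each taken once:\\
a) $T_zf_{s+1,\Lambda}$, where $z\in C$ and $\Lambda$ is an axis-parallel line,\\
b) $w\mapsto\one_C(w)\chi(w(r))$, where $r\in\F_Q^d$ and
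$\chi\colon\F_Q\to\{-1,0,1\}$ is nonzero at no more than $d$ points.\\
They are supported in $C$ and bounded by $1$, and their number is at most
$dQ^{4d-1}+Q^d(2Q+1)^d\leq Q^{4d}$. Let $\cA_0$ be the union of all $\cA_C$.
Let $\cB_0$ consist of the functions $w\mapsto d\one_{\{w(r)=c\}}$, where
$r\in\F_Q^d$ and $c\in\F_Q$. We obtain $\cA$ and $\cB$ by repeating the nonzero
members of $\cA_0$ and $\cB_0$ exactly $Q^2$ times. Then ii) is clear, and i)
holds since $Q^2SQ^{4d}\leq Q^{5d}$.

{\em Proof of iii).} Fix a functional $a$. By homogeneity we may take $t=1$.
Let $J=\{z\colon|a(e_z)|\geq4/d\}$. Call a vector $x$ {\em large} if
$|a(x)|\geq1$, and let $\nu$ be the number of large members of
$\cA_0\cup\cB_0$. We have to show that $\#J\leq Q^2\nu$.

Call a cell $C$ {\em clean} if no $\cA_{C'}$ with $C'\subseteq C$ has a large
member. If $C$ is clean and of level $s$, then (\ref{step}) gives
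\begin{equation}
\label{clean}
|a(e_z)-a(T_zu_s)|\leq Sd^2/Q\leq1/d\quad\mbox{for }z\in C.
\end{equation}
Call a cell {\em heavy} if it contains at least $d$ points of $J$. We claim
that a heavy cell $C$ is not clean. Otherwise let $s$ be its level, take
distinct $z_1,\ldots,z_d\in J\cap C$, and let $\ve_i$ be the sign of
$a(e_{z_i})$. By (\ref{clean}),
\[
3\leq\sum_{i=1}^d\ve_ia(T_{z_i}u_s)=Q^{-d}\sum_ra(\varphi_r),\qquad
\varphi_r(w)=\one_C(w)\sum_{i=1}^d\ve_i\one_{\{w(r)=z_i(r)\}}.
\]
If the values $z_i(r)$ are distinct, then $\varphi_r$ is of type b) and
$|a(\varphi_r)|<1$. In any case it is a sum of $d$ such functions, so
$|a(\varphi_r)|<d$. A nonzero polynomial in $V$ vanishes on at most a fraction
$d^2/Q$ of $\F_Q^d$. So the values $z_i(r)$ fail to be distinct for at most a
fraction $d^4/Q\leq1/d$ of all $r$. The average of $a(\varphi_r)$ is therefore
at most $2$, which proves the claim.

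Minimal heavy cells are pairwise disjoint, so by the claim there are at most
$\nu$ of them. Singletons are not heavy, hence there are at most $S\nu$ heavy
cells. If $V$ is heavy, then each point of $J$ lies in a non-heavy child of a
heavy cell, and $\#J\leq S\nu Qd\leq Q^2\nu$.

If $V$ is not heavy, then $\#J<d$, and it suffices to show that $\nu\geq1$
whenever there is some $z\in J$. This is clear if $V$ is not clean. If it is
clean, then $|a(T_zu_0)|\geq3/d$ by (\ref{clean}). Since $dT_zu_0$ is an
average of members of $\cB_0$, one of them is large.
\end{proof}

The family $\cA$ may have many more than $k$ members, which matters when the
tail of $\xi$ is very heavy or irregular. We correct this with a discrete
variant of the example that closes \cite{La}.

\begin{prop}
\label{families}
For every integer $d\geq3$ there is an integer $D$, with
$d\leq D\leq\exp(Ld^2\log d)$, having the following property. For
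$1\leq k\leq\exp(d^d)$ there are families $\cY\ll\cX_1\cup\cX_2$ in some
$l_\infty^N$, $N\leq kD$, such that\\
i) $\cY$ has $kD$ members, of norm $d/8$, and overlap at most $D$,\\
ii) $\cX_1$ has at most $7kD$ members, of norm at most $2$, and overlap at
most $7D$,\\
iii) $\cX_2$ has at most $D$ members, of norm at most $d$.
\end{prop}

\begin{proof}
Take $Q,\cA,\cB$ from Proposition \ref{code}. Let $n$ be a power of $2$ with
$d^2Q^{5d}\leq n<2d^2Q^{5d}$, and put $D=n^5$. Let $\cS$ be the family of the
$n^4$ vectors $((-1)^{{\rm Tr}f(x)})_{x\in\F_n}$, where $f$ runs over the
polynomials of degree at most $3$ over $\F_n$ and ${\rm Tr}$ is the trace onto
$\F_2$. The coordinates of a random $\sigma\in\cS$ are $4$-wise independent
symmetric signs. By the Paley--Zygmund inequality, for $a\in S^{n-1}$ at least
$n^4/6$ members satisfy $|\langle a,\sigma\rangle|\geq1/2$.

Writing $m\times$ for $m$-fold repetition, we deduce that
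\begin{equation}
\label{signs}
n^4\times(\tfrac d8e_i)_{i\leq n}\ \ll\
\big(6n\times(2\sigma)_{\sigma\in\cS}\big)\cup
\big(d^2\times(\tfrac d4\sigma)_{\sigma\in\cS}\big).
\end{equation}
Indeed, let $a\in S^{n-1}$. For $t\leq1$ the count on the left is at most
$n^5$, and the first family on the right gives at least $n^5$. For
$1<t\leq d/8$ the count on the left is at most $n^4d^2/64$, and the second
family gives at least $n^4d^2/6$. For $t>d/8$ the count on the left is zero.

In $l_\infty^{kn}$ we put, with $j\leq k$, $i\leq n$ and $\sigma\in\cS$,
\begin{gather*}
\cY=n^4\times(\tfrac d8e_j\otimes e_i)_{j,i},\qquad
\cX_2=d^2\times(x\otimes\sigma)_{x\in\cB,\sigma},\\
\cX_1=\big(6n\times(2e_j\otimes\sigma)_{j,\sigma}\big)\cup
\big(d^2\times(x\otimes\sigma)_{x\in\cA,\sigma}\big).
\end{gather*}
Applying (\ref{signs}) for each $j$, and then Proposition \ref{code} for each
$\sigma$, we get $\cY\ll\cX_1\cup\cX_2$. Properties i)--iii) follow from
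$\#\cA\leq kQ^{5d}$ and $d^2Q^{5d}\leq n$.
\end{proof}

\begin{thm}
\label{main}
If a symmetric r.v.\ $\xi$ of variance one has property (O), then
\[
\|\xi\|_p\leq p^{L\log p/\log\log p}\quad\mbox{for all sufficiently large }p.
\]
\end{thm}

\begin{proof}
For $p\geq0$ let
\[
\Psi(p)=\int_0^\infty\min\{1,e^p\Pr(|\xi|>t)\}\,dt.
\]
This function is continuous and nondecreasing, $\Psi(p)\leq2e^{p/2}$, and
$\Psi(p+u)\leq e^u\Psi(p)$ for $u\geq0$. Moreover
$\frac12\Psi(\log m)\leq\Ex\max_{i\leq m}|\xi_i|\leq\Psi(\log m)$.

Call $p\geq1$ a {\em record} if $\Psi(q)/q^2\leq\Psi(p)/p^2$ for
$1\leq q\leq p$. Let $p$ be a large record, let $d$ be the least positive
integer with $d^d\geq p$, and take $D$ from Proposition \ref{families}. Then
\[
D\leq H(p):=p^{L_0\log p/\log\log p}
\]
with a universal $L_0$, and in particular $D\leq e^p$. We apply the
proposition with $k=\lfloor e^p/D\rfloor$, so that $e^p/2\leq kD\leq e^p$.
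By (\ref{levy}) and the usual bound for Gaussian maxima,
\[
\Ex\Big\|\sum_{y\in\cY}y\xi_y\Big\|\geq\frac d{64}\Psi(p),\qquad
\Ex\Big\|\sum_{y\in\cY}yg_y\Big\|\leq Ld\sqrt{Dp}.
\]
Clearly $\Ex\|\sum_{x\in\cX_2}x\xi_x\|\leq dD$.

To treat $\cX_1$, consider for each coordinate the variables $|\xi_x|$ such
that $x\in\cX_1$ is nonzero there. Take the $l$-th largest of them (or zero if
there are fewer than $l$), and let $M_l$ be its maximum over all coordinates.
Then
\[
\Big\|\sum_{x\in\cX_1}x\xi_x\Big\|\leq2\sum_{l=1}^{7D}M_l.
\]
Since $\#\cX_1\leq7e^p$, we have $\Ex M_1\leq7\Psi(p)$. For $l\geq2$ the union
bound gives
\[
\Pr(M_l>t)\leq\min\big\{1,e^p(7D\Pr(|\xi|>t))^l\big\}
\leq\min\big\{1,7De^{p/l}\Pr(|\xi|>t)\big\},
\]
so $\Ex M_l\leq\Psi(p/l+\log(7D))$. If $p/l\geq\log(7D)$, this is at most
$\Psi(2p/l)\leq4\Psi(p)/l^2$, because $p$ is a record. Otherwise it is at most
$\Psi(2\log(7D))\leq14D$. Hence
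$\Ex\|\sum_{x\in\cX_1}x\xi_x\|\leq L(\Psi(p)+D^2)$.

Proposition \ref{transfer} now yields
\[
d\,\Psi(p)\leq LK(\Psi(p)+pD^2).
\]
Since $d\to\infty$ with $p$, there is $p_0$ such that
$\Psi(p)\leq pH(p)^2$ for all records $p\geq p_0$. For arbitrary $p$ the
maximum of $\Psi(q)/q^2$ on $[1,p]$ is attained at a record. As $H$ eventually
increases to infinity, we obtain
\begin{equation}
\label{psi}
\Psi(p)\leq p^2H(p)^2\quad\mbox{for all sufficiently large }p.
\end{equation}

Finally $\Pr(|\xi|>2\Psi(j))\leq e^{-j}$, so
\[
\Ex|\xi|^p\leq(2\Psi(p^2+1))^p+\sum_{j\geq p^2}(2\Psi(j+1))^pe^{-j}.
\]
For large $p$ and $j\geq p^2$, (\ref{psi}) gives
$(2\Psi(j+1))^p\leq e^{j/2}$. Thus $\|\xi\|_p\leq2\Psi(p^2+1)+1$, and we apply
(\ref{psi}) once more.
\end{proof}

We turn to the second question of the Problem.

\begin{thm}
\label{general}
If a symmetric r.v.\ $\xi$ of variance one has property (D), then it satisfie(\ref{reg}) for some $\alpha<\infty$.
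\end{thm}

The norm used below is modelled on the index sets in \cite{LT}. The passage
to an $l_\infty$-sum is the device of de la Pe\~na, Montgomery-Smith and Szulga
\cite{dPMS}, used also in \cite{La}.

\begin{proof}
By the Khinchine and Paley--Zygmund inequalities there is $c=c(\xi)\in(0,1)$
such that $\Pr(\sum_ia_i\xi_i\geq c\|a\|_2)\geq c$ for all $a$. Fix
$p\geq q\geq\max\{2,\log(1/c)\}$ and $t>0$ with
$\Pr(|\xi|\geq t)\geq e^{-p}$. Put
\[
h=\min\{tq/p,e^{q/8}\}.
\]
Let $Z=(\xi_i)_{i\leq n}$ and $U=(h\eta_i)_{i\leq n}$, where the $\eta_i$ are
i.i.d.\ symmetric, with values in $\{-1,0,1\}$ and
$\Pr(\eta_i\neq0)=e^{-q}$. We first show that
\begin{equation}
\label{block}
\Pr(|\langle a,U\rangle|\geq s)\leq e^{5p}\,\Pr(|\langle a,Z\rangle|\geq cs/48)
\quad\mbox{for }a\in\R^n,\ s>0.
\end{equation}
We may assume that $a_1\geq a_2\geq\ldots\geq0$, with $a_i=0$ for $i>n$. For
integers $l\geq1$ let
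\[
\tau_l=\sum_{i\leq l}a_i,\qquad\sigma_l=\Big(\sum_{i>l}a_i^2\Big)^{1/2},\qquad
R_l=\tau_l+e^{-q/8}\sqrt l\,\sigma_l.
\]
Note that $R_{4l}\leq4R_l$, and that $a_i\leq\tau_l/l$ for $i>l$. Let $a\neq0$
and $\lambda=lq/(2R_l)$. Then $\lambda a_i\leq q/2$ for $i>l$, so
\[
\log\Ex\exp\Big(\lambda\sum_{i>l}a_i\eta_i\Big)
\leq\tfrac12e^{-q/2}\lambda^2\sigma_l^2\leq\tfrac18lq^2e^{-q/4}\leq\tfrac12lq.
\]
Therefore
\begin{equation}
\label{upper}
\Pr(|\langle a,U\rangle|>4hR_l)\leq2e^{-lq}.
\end{equation}
On the other hand
\begin{equation}
\label{lower}
\Pr(\langle a,Z\rangle\geq chR_l/3)\geq e^{-2lq-3p}.
\end{equation}
To see this, suppose first that $R_l\leq3\tau_l$, and let
$j=\lceil lq/p\rceil\leq l$. With probability at least
$\frac12(e^{-p}/2)^j\geq e^{-2lq-3p}$ we have $\xi_1,\ldots,\xi_j\geq t$ and
$\sum_{i>j}a_i\xi_i\geq0$. On this event
$\langle a,Z\rangle\geq tj\tau_l/l\geq hR_l/3$. If instead $R_l>3\tau_l$, then
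$hR_l\leq\frac32\sqrt l\sigma_l$, and $a_i^2\leq\sigma_l^2/(4l)$ for $i>l$. So
the indices can be split into $l$ groups, each with
$\sum a_i^2\geq\sigma_l^2/(2l)$. Hence
$\langle a,Z\rangle\geq c\sqrt{l/2}\,\sigma_l\geq chR_l/3$ with probability at
least $c^l\geq e^{-lq}$.

Now let $l$ be the least integer with $s\leq16hR_l$. If there is none, then
the left side of (\ref{block}) vanishes by (\ref{upper}). By (\ref{lower}) the
right side is at least $e^{2p-2lq}$, which settles the case $l=1$. If
$l\geq2$, then $s>4hR_{4(l-1)}$, and by (\ref{upper}) the left side is at most
$2e^{-2lq}$. This proves (\ref{block}).

Let $N=\lceil e^{5p}\rceil$, and let $X=(Z_1,\ldots,Z_N)$ consist of independent
copies of $Z$. Let $Y$ be zero with probability $3/4$. Otherwise let it have
$cU/48$ in one uniformly chosen block and zeros elsewhere. For
$a=(a^1,\ldots,a^N)$, by (\ref{block}) and (\ref{levy}),
\begin{align*}
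\Pr(|\langle a,Y\rangle|\geq s)
&\leq\frac14\min\Big\{1,\sum_{b\leq N}\Pr(|\langle a^b,Z_b\rangle|\geq s)\Big\}\\
&\leq\frac12\Pr\big(\max_{b\leq N}|\langle a^b,Z_b\rangle|\geq s\big)
\leq\Pr(|\langle a,X\rangle|\geq s).
\end{align*}
So $Y\prec_\omega X$. We apply property (D) in $l_\infty^N(F)$, where $F$ is
$\R^n$ with the norm
\[
\|x\|=\inf_{u\geq0}\Big(u+\frac{e^q}n\sum_{i\leq n}(|x_i|-u)_+\Big).
\]
Let $n\to\infty$ with $N$ fixed. By the law of large numbers $\Ex\|U\|\to h$,
and
\[
\limsup_{n\to\infty}\Ex\max_{b\leq N}\|Z_b\|
\leq\inf_{u\geq0}\big(u+e^q\Ex(|\xi|-u)_+\big)=\Psi(q).
\]
Thus $h\leq C\Psi(q)$, where $C=192K/c$.

Property (D) implies (O). So by (\ref{psi}) there is
$q_0\geq\max\{2,\log(1/c)\}$ such that $C\Psi(q)<e^{q/8}$ for $q\geq q_0$. For
such $q$ we must have $h=tq/p$, hence $t\leq C\Psi(q)p/q$. This means that
\[
\Pr\big(|\xi|\geq2C\Psi(q)p/q\big)\leq e^{-p}\quad\mbox{for all }p\geq q\geq q_0.
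\]
Integrating, we get $\|\xi\|_p\leq4C\Psi(q)p/q$ for $p\geq q\geq q_0$.
Chebyshev's inequality gives $\Psi(q)\leq2e\|\xi\|_q$, so (\ref{reg}) holds for
$q\geq q_0$. Since $\|\xi\|_{q_0}<\infty$, it holds for all $q\geq2$ with a
larger $\alpha$.
\end{proof}

\begin{rem}
\label{iff}
Suppose that $\|\xi\|_{\beta p}\geq2\|\xi\|_p$ for some $\beta>1$ and all
$p\geq2$. Then $\xi$ has property (D) if and only if it satisfies (\ref{reg}).
\end{rem}

Indeed, under this assumption and (\ref{reg}), the comparison theorem of
\cite{LT} states the following. If $X_t=\sum_it_i\xi_i$ for
$t\in T\subset l_2$, and $\|Y_s-Y_t\|_p\leq\|X_s-X_t\|_p$ for all $p\geq1$ and
$s,t\in T$, then
$\Ex\sup_{s,t}(Y_s-Y_t)\leq C(\alpha,\beta)\Ex\sup_{s,t}(X_s-X_t)$. We apply it
with $T=\{(x^*(x_i))_i\colon\|x^*\|\leq1\}$.

\medskip

We finish with three examples. All laws are taken symmetric and rescaled to
have variance one.

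\medskip

1. Suppose that $\Pr(|\xi|>t)\geq\exp(-e^{\sqrt{\log t}})$ for arbitrarily
large $t$. Taking $p=e^{\sqrt{\log t}}$ we get $\|\xi\|_p\geq p^{\log p}/e$, so
$\xi$ does not have property (O). This covers the lognormal law and all tails
of the form $\exp(-(\log t)^\kappa)$ with $\kappa>1$.

\medskip

2. Let $\Pr(|\xi|>t)=\exp(-t^r)$. Then $\|\xi\|_p$ is of order $p^{1/r}$, so by
Remark \ref{iff} property (D) holds exactly when $r\geq1$. For $r<1$ the
comparison itself therefore fails, and not only the convex hull bound studied
in \cite{HW}. Theorem \ref{main} gives no information on property (O) here,
because the overlap in Proposition \ref{code} is quasi-polynomial, rather than
polynomial, in $\log k$.

\medskip

3. Light tails do not suffice for property (D). Let $\Pr(|\xi|=j!)$ be
proportional to $\exp(-(j!)^2)$ for $j\geq1$, so that $\xi$ is subgaussian. For
$p=(j!)^2$ and $q=p/\log j$ we have $\|\xi\|_p\geq j!/L$ and
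$\|\xi\|_q\leq L(j-1)!$. Hence (\ref{reg}) fails.

\begin{thebibliography}{9}

\bibitem{BM} W.~Bednorz and R.~Martynek, {\em On a contraction property of
Bernoulli canonical processes}, arXiv:1812.04399.

\bibitem{dPMS} V.~H.~de la Pe\~na, S.~J.~Montgomery-Smith and J.~Szulga,
{\em Contraction and decoupling inequalities for multilinear forms and
$U$-statistics}, Ann. Probab. 22 (1994), 1745--1765.

\bibitem{EF} A.~Ehrhard and X.~Fernique, {\em Fonctions al\'eatoires stables
irr\'eguli\`eres}, C. R. Acad. Sci. Paris S\'er. I Math. 292 (1981), 999--1001.

\bibitem{HW} X.~Hu and H.~Wang, {\em Failure of convex-hull bounds under
log-convex tails}, arXiv:2607.00538.

\bibitem{La} R.~Lata{\l}a, {\em On weak tail domination of random vectors},
arXiv:0711.1477.

\bibitem{LT} R.~Lata{\l}a and T.~Tkocz, {\em A note on suprema of canonical
processes based on random variables with regular moments}, Electron. J.
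Probab. 20 (2015), arXiv:1406.6584.

\bibitem{LeT} M.~Ledoux and M.~Talagrand, {\em Probability in Banach Spaces},
Springer, Berlin, 1991.

\bibitem{LFKN} C.~Lund, L.~Fortnow, H.~Karloff and N.~Nisan, {\em Algebraic
methods for interactive proof systems}, J. ACM 39 (1992), 859--868.

\bibitem{W} {\em Weak domination and convex order for Rademacher series},
preprint, arXiv:2612.36381.

\end{thebibliography}

\end{document}
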